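\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\M{\mathcal{M}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\R{\mathbb{R}}
\def\eps{\epsilon}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{On Operators that Almost Commute with Diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz operator on $L^p$ that commutes with all diffeomorphisms of a manifold is known to be a point-wise non-linearity on scalar fields, and a scalar multiplication on vector fields. We determine how much is gained, on a closed manifold, by commuting only approximately. If a non-expansive operator commutes up to $\eps$ with the deformations that are small in $C^1$, then it is within $O(\eps\log\frac1\eps)$ of an exactly equivariant operator, uniformly over all fields bounded by one. This holds for scalar fields in every dimension and for vector fields in dimension at least two. An explicit example shows that the logarithm is necessary. The class $C^1$ is also critical: for $C^{1,\alpha}$ deformations, an operator can be far from point-wise at resolution $N$ and have commutator $O(1/\log N)$. For scalar fields this second rate is optimal too.
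\end{abstract}

\section{Introduction}

Consider a field $f$ measured on a manifold $\M$, and an operator $M$, such as a neural network, that turns it into a new field $Mf$. A diffeomorphism $\phi$ deforms $f$ into $L_\phi f$, and $M$ is \emph{equivariant} if $ML_\phi=L_\phi M$. Sergeant-Perthuis, Maier, Bruna and Oyallon \cite{smbo} showed that very few operators on $L^p$ are equivariant to every diffeomorphism. On scalar fields, the Lipschitz ones have the form $f\mapsto\rho(f)$. On vector fields, the continuous ones have the form $f\mapsto\lambda f$.

In practice one asks for less: the commutator $[M,L_\phi]=ML_\phi-L_\phi M$ should be small when $\phi$ is small \cite{mallat}. The last question of \cite{smbo} is which operators satisfy such an approximate commutation. The exact classification does not answer it, even qualitatively. Bounded sets of $L^p$ are not compact, and an operator could differ from the point-wise ones only on fields that oscillate very finely.

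Our first contribution is a lower bound that applies to every architecture and every resolution. A non-expansive operator at distance $\Delta\le\frac12$ from the operators of \cite{smbo} has a commutator of size at least $c\Delta/\log(1/\Delta)$ with some deformation that is small in $C^1$. We construct operators that attain this bound. Our second contribution is to show that no such bound survives when the derivatives of the deformations are uniformly H\"older. In that case, for scalar fields, the smallest commutator of an operator that is far from point-wise at resolution $N$ has order $1/\log N$.

Sec.~\ref{setup} reviews earlier work and fixes the notation. The theorems are stated in Sec.~\ref{statements}, the ideas and lemmata are presented in Sec.~\ref{sketch}, and the proofs are concluded in Sec.~\ref{conclusions}. The Appendix proves the remaining lemmata.

\section{Problem Setup}\label{setup}

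\subsection{Related work and motivation}

\paragraph{Exact commutation}
The closest work is \cite{smbo}, which extends a result of Bruna on $\R^d$ \cite{bruna}. We borrow two of its ideas: contracting balls in order to localize an operator, and rotating them in order to constrain its action on vectors. There, arbitrarily large deformations can be used for free. Here, each small deformation creates an error, which later deformations may amplify.

\paragraph{Stability to deformations}
Mallat \cite{mallat} bounded the commutator of the wavelet transform with $C^2$ deformations. Nicola and Trapasso \cite{nt} proved that the scattering transform remains stable to $C^{1,\alpha}$ deformations and is unstable below $C^1$. Related estimates hold for convolutional kernel networks \cite{bm} and wave-packet scattering \cite{gt}. These works ask whether a given architecture has a finite stability constant. We ask how small the commutator can be among all operators, and we know of no earlier bound of this kind. Our Lemma~\ref{multiscale} adapts the almost-orthogonality argument of \cite{mallat,nt}.

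\paragraph{Prescribed Jacobians}
One would like to enlarge a level set of $f$ by a deformation with a chosen Jacobian. However, for $d\ge2$ there are densities arbitrarily close to $1$ that are not Jacobians of bi-Lipschitz maps \cite{bk,mcm}. Maps that stretch planar measurable sets are built in \cite{fk,bss}. We only need to stretch a set on average, but we need this in every dimension, and by a pair of maps whose Jacobians average exactly to $1$.

\paragraph{Noisy bisection}
Our scalar proof locates one value of $f$ through a sequence of weakly informative binary choices. This is inspired by coding with feedback, namely Horstein's scheme \cite{horstein} and Burnashev's analysis in two regimes \cite{burnashev}.

\subsection{Notations}

Let $\M$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge1$. We embed it isometrically in some $\R^m$ and normalize its volume $\omega$ to have mass $1$. Fix $1\le p<\infty$ and write $\|\cdot\|$ for the norm of $L^p_\omega(\M,\R)$ or $L^p_\omega(\M,T\M)$. Diffeomorphisms are $C^\infty$. As in \cite{smbo}, they act on scalar and vector fields respectively by
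\[
L_\phi f=f\circ\phi,\qquad L_\phi f=(d\phi)^{-1}f\circ\phi .
\]
We write $\phi_*=L_{\phi^{-1}}$. Fix $r_0\in(0,1]$, as small as desired, and set
\[
|\phi|=\|\phi-\mathrm{id}\|_{C^1}+\|\phi^{-1}-\mathrm{id}\|_{C^1},\qquad \U=\{\phi:|\phi|<r_0\}.
\]
For a set $\mathcal S$ of diffeomorphisms, the \emph{defect} $\df_{\mathcal S}(M)$ is the least $\eps$ such that
\[
\|[M,L_\phi]f\|\le\eps\|f\|_\infty\qquad\text{for all }\phi\in\mathcal S\text{ and all bounded }f.
\]
This is weaker than the usual requirement, which has $\|f\|$ on the right. The distance to exact equivariance is
\[
\Delta(M)=\inf_{M_0}\ \sup_{\|f\|_\infty\le1}\|Mf-M_0f\|,
\]
where $M_0f=\rho(f)$ with $\rho$ Lipschitz in the scalar case, and $M_0f=\lambda f$ in the vector case. We define $\Delta_N(M)$ in the same way, with $f$ also required to be $N$-Lipschitz, and call $N$ the resolution. If two fields $f,f'$ bounded by $1$ agree on a set $A$, then
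\begin{equation}\label{witness}
2\Delta(M)\ge\|1_A(Mf-Mf')\|.
\end{equation}
The same holds for $\Delta_N$ if both fields are $N$-Lipschitz.

We only use charts in which $\omega$ is Lebesgue measure. They are obtained by replacing the first coordinate by a primitive of the density. A \emph{cube} is an open cube with compact closure in such a chart, and $u_Q$ is the mean of $u$ on $Q$. The constants $c,C>0$ depend only on $\M$, $p$ and the set of deformations considered. Throughout,
\[
0<\eps\le\tfrac12,\qquad \eta=\eps\log(1/\eps),\qquad \delta=\eps^p .
\]

\section{Main theorems}

\subsection{Theorem statements}\label{statements}

\begin{theorem}[Scalar case]\label{scalar}
Let $M$ be a $1$-Lipschitz operator on $L^p_\omega(\M,\R)$ with $\df_\U(M)\le\eps$. There is a $1$-Lipschitz function $\rho:\R\to\R$ such that, for every bounded $f$,
\[
\|Mf-\rho(f)\|\le C\eps\log(1/\eps)\,\|f\|_\infty .
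\]
\end{theorem}

\begin{theorem}[Vector case]\label{vector}
Let $d\ge2$, and let $M$ be a $1$-Lipschitz operator on $L^p_\omega(\M,T\M)$ with $\df_\U(M)\le\eps$. There is $\lambda\in\R$ such that, whenever $\|f\|_\infty\le1$,
\[
\|Mf-\lambda f\|\le C\eps\log(1/\eps).
\]
\end{theorem}

Neither the rate nor the regularity of the deformations can be improved.

\begin{theorem}[The logarithm is necessary]\label{sharp}
In both the scalar and the vector case, for every $\eps$ there is a $1$-Lipschitz operator $M$ such that $\Delta(M)\ge c\eps\log(1/\eps)$ and
\[
\|[M,L_\phi]f\|\le\eps\,|\phi|\,\|f\|\qquad\text{for all }\phi\in\U,\ f\in L^p_\omega .
\]
In particular, $\df_\U(M)\le\eps$.
\end{theorem}

\begin{theorem}[Smoother deformations]\label{smooth}
\textbf{(1)} Let $0<\alpha<1$, and let $\mathcal S$ be a set of diffeomorphisms that, together with their inverses, are bounded in $C^{1,\alpha}$. In both the scalar and the vector case, for every large $N$ there is a linear $1$-Lipschitz operator $M$ with
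\[
\df_{\mathcal S}(M)\le C/\log N\qquad\text{and}\qquad\Delta(M)\ge\Delta_N(M)\ge c.
\]
\textbf{(2)} Let $\V$ be any $C^\infty$-neighborhood of the identity. Every $1$-Lipschitz operator $M$ on scalar fields with $\df_\V(M)\le\eps$ satisfies
\[
\Delta_N(M)\le C\eps\log(N/\eps)\qquad\text{for all }N\ge1.
\]
\end{theorem}

\begin{remark}
Let $M$ be $\Lambda$-Lipschitz with defect $\eps\le\Lambda/2$. Applying Theorems~\ref{scalar} and \ref{vector} to $M/\Lambda$ gives $\Lambda\ge\eps\,e^{c\Delta(M)/\eps}$. Conversely, take the operator of Theorem~\ref{sharp} with parameter $e^{-1/\eps}$ and multiply it by $\eps e^{1/\eps}$. It has defect at most $\eps$ and $\Delta\ge c$. Escaping the classification of \cite{smbo} therefore costs a Lipschitz constant exponential in $1/\eps$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{scalar} is unchanged if $Mf$ and $\rho$ take values in a separable Hilbert space. The lower bound thus does not depend on the number of output channels.
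\end{remark}

\begin{remark}
Theorem~\ref{vector} needs $d\ge2$. On the circle, $u\,\partial_x\mapsto|u|\,\partial_x$ commutes with all orientation-preserving diffeomorphisms.
\end{remark}

\subsection{Proof Sketch}\label{sketch}

We use the following two known results. Their constants depend only on the cube $Q$.

\begin{theorem}[Divergence equation, from \cite{bog}]\label{bog}
If $u\in L^2(Q)$ has mean zero, there is $v\in W^{1,2}_0(Q,\R^d)$ with $\dv v=u$ and $\|\nabla v\|_2\le C\|u\|_2$.
\end{theorem}

\begin{theorem}[Lipschitz truncation, from \cite{af,dms}]\label{trunc}
If $v\in W^{1,2}_0(Q,\R^d)$ and $\Lambda>0$, there is a Lipschitz map $w$, vanishing on $\partial Q$, with $\|\nabla w\|_\infty\le C\Lambda$ and $\omega(\{w\ne v\})\le C\Lambda^{-2}\|\nabla v\|_2^2$.
\end{theorem}

Both cases rely on the fact that an almost invariant function is almost constant.

\begin{lemma}[Almost invariant functions]\label{poincare}
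\textbf{(1)} For a finite cover of $\M$ by cubes and $1\le q<\infty$, there is $C$ such that $\|u-\int u\|_q\le C\max_Q\|1_Q(u-u_Q)\|_q$ for all scalar $u\in L^q_\omega$.

\noindent\textbf{(2)} If $\V$ is a $C^\infty$-neighborhood of the identity, for instance $\U$, then $\|u-\int u\|\le C\sup_{\phi\in\V}\|u\circ\phi-u\|$ for all scalar $u\in L^p_\omega$.
\end{lemma}

\paragraph{Scalar case}
Lemma~\ref{poincare} settles the case of constant inputs. We want to deform an arbitrary input into a nearly constant one in $O(\log\frac1\eps)$ steps. A single deformation could hide the error $Mf-\rho(f)$ by compressing the region where it is large. We therefore choose at random between two deformations that preserve $\omega$ on average.

\begin{lemma}[Key lemma]\label{key}
There is $c_0>0$ with the following property. For every measurable $A\subset\M$, there are $\phi_+,\phi_-\in\U$ and a function $h$ with $|h|\le\frac12$ such that
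\begin{equation}\label{tilt}
\int u\circ\phi_\pm\,d\omega=\int u\,(1\pm h)\,d\omega\qquad\text{for all }u\in L^1_\omega,
\end{equation}
and $\int_Ah\,d\omega\ge c_0\,\omega(A)(1-\omega(A))$.
\end{lemma}

\begin{proof}
Fix a finite cover by cubes. By Lemma~\ref{poincare}(1) with $q=2$, there is a cube $Q$ of the cover on which $u=1_A-(1_A)_Q$ satisfies
\[
b:=\int_Qu^2\ge c\,\omega(A)(1-\omega(A)).
\]
If $b=0$, take $\phi_\pm=\mathrm{id}$. Otherwise take $v$ from Theorem~\ref{bog}, so that $\int_{A\cap Q}\dv v=b$, and take $w$ from Theorem~\ref{trunc}. The gradients of $v$ and $w$ agree almost everywhere outside $Z=\{v\ne w\}$. Hence
\[
\int_Q|\nabla v-\nabla w|\le\omega(Z)^{1/2}\|\nabla v\|_2+C\Lambda\,\omega(Z)\le Cb/\Lambda .
\]
For a large $\Lambda$ independent of $A$, this gives $\int_{A\cap Q}\dv w\ge b/2$. Thus $\int_{A\cap Q}\partial_iw_i\ge b/(2d)$ for some $i$. Extend $w_i$ by zero, shrink its support by a slight dilation, and mollify. We obtain $\tau\in C_c^\infty(Q)$ with $\|\tau\|_{C^1}\le C$ and $\int_A\partial_i\tau\ge b/(4d)$.

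For a small $t>0$ independent of $A$, the maps $\psi_\pm(x)=x\pm t\tau(x)e_i$ belong to $\U$, and $h=t\,\partial_i\tau$ is bounded by $\frac12$. Since only one coordinate moves, the Jacobian of $\psi_\pm$ is exactly $1\pm h$. Take $\phi_\pm=\psi_\pm^{-1}$.
\end{proof}

To measure progress, let $f$ take finitely many values, on sets of measures $a_j>0$, and put
\[
D(f)=1-\sum_ja_j^2,\qquad \Psi(f)=-\sum_ja_j\log a_j+\log\big(\delta+D(f)\big).
\]
The entropy can be made to decrease at a fixed speed until one value dominates. From then on, the second term can.

\begin{lemma}[Progress towards a constant]\label{progress}
There is $c_1>0$ with the following property. If $D(f)\ge\delta$, then some $\phi_\pm\in\U$ satisfying \eqref{tilt} have
\[
\tfrac12\Psi(f\circ\phi_+)+\tfrac12\Psi(f\circ\phi_-)\le\Psi(f)-c_1 .
\]
\end{lemma}

\paragraph{Vector case}
The random walk above would stretch vectors, and errors, exponentially. Instead, we fill $\M$ with tiny balls and move their cores by affine maps. The shells around the cores have total volume $O(\delta)$, and opening them takes $O(\log\frac1\delta)$ small deformations. We discard the input on the shells and never measure errors there. Contracting the cores gives Lemma~\ref{local}, and rotating them gives Lemma~\ref{gauge}. In both, $M$ is as in Theorem~\ref{vector}.

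\begin{lemma}[Localization]\label{local}
If $f=f'$ on a measurable set $A$ and $\|f\|_\infty,\|f'\|_\infty\le s$, then $\|1_A(Mf-Mf')\|\le C\eta s$.
\end{lemma}

\begin{lemma}[Gauge transformations]\label{gauge}
Let $G(x):T_x\M\to T_x\M$ be a measurable family of linear maps with $\det G=1$ and operator norm at most $2$. Then $\|M(Gf)-G\,Mf\|\le C\eta\|f\|_\infty$ for every bounded $f$.
\end{lemma}

\paragraph{Smoother deformations}
The Jacobians in Lemma~\ref{key} may oscillate as finely as $A$ does, so they can change the local averages of $1_A$ at all coarser scales at once. A H\"older Jacobian cannot do this. For $j\ge1$, let $P_j$ be the averaging operator with kernel
\[
k_j(x,y)=\big(1-2^j\dist(x,y)\big)_+/Z_j(x),
\]
where $Z_j$ is chosen so that $P_j1=1$. On scalar fields, set $\Sigma_R=\frac1R\sum_{j=1}^RP_j$. On vector fields, apply this operator to each coordinate in $\R^m$ and then apply the orthogonal projection $\Pi(x)$ onto $T_x\M$.

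\begin{lemma}[Averaging over scales]\label{multiscale}
In both cases, $\Sigma_R$ is bounded on $L^p_\omega$ uniformly in $R$. For $\mathcal S$ as in Theorem~\ref{smooth}, $\phi\in\mathcal S$ and $1<q<\infty$, we have $\|[\Sigma_R,L_\phi]\|_{L^q\to L^q}\le C_q/R$.
\end{lemma}

\subsection{Proofs conclusions}\label{conclusions}

\begin{proof}[Proof of Theorem~\ref{scalar}]
Identify $t\in\R$ with a constant field. Set $\rho(t)=\int M(t)\,d\omega$ and $Ef=Mf-\rho(f)$. Then $\rho$ is $1$-Lipschitz, $E$ is $2$-Lipschitz, and $[E,L_\phi]=[M,L_\phi]$. By Lemma~\ref{poincare}(2),
\begin{equation}\label{const}
\|E(t)\|\le C\eps|t|.
\end{equation}
Replacing $M$ by $f\mapsto M(sf)/s$, it suffices to show that $\|Ef\|\le C\eta$ when $\|f\|_\infty\le1$.

Let $X$ be the set of fields with values in $\eps\mathbb Z\cap[-1,1]$, and let $S=\sup_X\|Ef\|$, which is finite. Every field bounded by $1$ is within $\eps$ of $X$, so it suffices to show that $S\le C\eta$. We may assume $S\ge\eps$. Define on $X$ the bounded functional
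\[
F(f)=\|Ef\|^p-\frac{2\gamma}{c_1}\Psi(f),\qquad\text{where }\gamma=p\eps(2S)^{p-1}.
\]
Suppose that $f\in X$ has $D(f)\ge\delta$, and take $\phi_\pm$ from Lemma~\ref{progress}. The fields $f_\pm=f\circ\phi_\pm$ belong to $X$. By \eqref{tilt},
\[
\|Ef\|^p=\frac12\sum_\pm\|L_{\phi_\pm}Ef\|^p\le\frac12\sum_\pm\big(\|Ef_\pm\|+\eps\big)^p\le\frac12\sum_\pm\|Ef_\pm\|^p+\gamma .
\]
Together with Lemma~\ref{progress}, this gives $\frac12F(f_+)+\frac12F(f_-)\ge F(f)+\gamma$.

Now choose $f^*\in X$ with $F(f^*)>\sup_XF-\gamma$. The last inequality forces $D(f^*)<\delta$. As $\max_j a_j\ge\sum_j a_j^2$, the field $f^*$ is constant outside a set of measure at most $\delta$. It is therefore within $2\eps$ of a constant, and $\|Ef^*\|\le C\eps$ by \eqref{const}.

The oscillation of $\Psi$ on $X$ is at most $\log(1+2/\eps)+\log(1+1/\delta)\le C\log(1/\eps)$. Hence $F\le F(f^*)+\gamma$ yields
\[
S^p\le(C\eps)^p+C\gamma\log(1/\eps)\le C\eta\,S^{p-1},
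\]
and so $S\le C\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{vector}]
\textbf{Step 1: fields of nearly constant length.}
Fix a measurable unit vector field $V$. For $t>0$, write $M(tV)=t\mu_tV+w$, with $\mu_t$ a scalar field and $w\perp V$. Let $W=w/|w|$, with $W=0$ where $w=0$. The shear $G\xi=\xi+\langle\xi,W\rangle V$ has determinant $1$ and fixes $V$. Lemma~\ref{gauge} gives
\[
\|w\|=\|G\,M(tV)-M(tV)\|\le C\eta t .
\]
Suppose that $t/2\le|f|\le2t$. Since $d\ge2$, we can complete $V$ and $f/|f|$ into measurable orthonormal frames $(V,e_2,\dots,e_d)$ and $(f/|f|,e'_2,\dots,e'_d)$ with the same orientation. Let $G$ send $V$ to $f/t$, $e_2$ to $te_2'/|f|$, and $e_k$ to $e'_k$ for $k\ge3$. Lemma~\ref{gauge}, applied to $tV$, gives
\begin{equation}\label{mu}
\|Mf-\mu_tf\|\le C\eta t .
\end{equation}

\textbf{Step 2: $\mu_t$ is almost constant.}
For $\phi\in\U$, the field $f=L_\phi(tV)$ satisfies $t/2\le|f|\le2t$. The bounds on the defect and on $w$ give $\|Mf-(\mu_t\circ\phi)f\|\le C\eta t$. Comparing with \eqref{mu}, we get $\|\mu_t\circ\phi-\mu_t\|\le C\eta$. By Lemma~\ref{poincare}(2), \eqref{mu} remains true with the number $\lambda_t=\int\mu_t$ in place of $\mu_t$.

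Testing on $f=tV/2$ shows that $|\lambda_t-\lambda_{t/2}|\le C\eta$. With $\lambda=\lambda_1$ and $j\ge0$, it follows that
\begin{equation}\label{dyadic}
\|Mf-\lambda f\|\le C(1+j)2^{-j}\eta\qquad\text{if }2^{-j-1}\le|f|\le2^{-j}.
\end{equation}

\textbf{Step 3: general fields.}
By density we may assume $0<|f|\le1$. Let $B_j=\{|f|\le2^{-j}\}$, $A_j=B_j\setminus B_{j+1}$ and $f_j=1_{B_j}f$. Telescoping on each $A_k$ gives
\[
Mf-\lambda f=\sum_{j\ge0}1_{A_j}(Mf_j-\lambda f)+\sum_{j\ge0}1_{B_{j+1}}(Mf_j-Mf_{j+1}).
\]
By Lemma~\ref{local}, the $j$-th term of the second sum has norm at most $C2^{-j}\eta$. At the same cost, we may replace $f_j$ in the first sum by the field equal to $f$ on $A_j$ and to $2^{-j}V$ elsewhere. Then \eqref{dyadic} applies, and summing over $j$ ends the proof.
\end{proof}

The next example multiplies the input by a logarithmic factor, in the spirit of the maps of Kalton and Peck \cite{kp}. The factor detects whether the input vanishes on a large set.

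\begin{proof}[Proof of Theorem~\ref{sharp}]
Let $\theta=\sqrt\eps$ and let $\kappa>0$ be a small constant. Set $M0=0$ and, for $f\ne0$,
\[
\hat f=\frac f{\|f\|},\qquad I(f)=\int\frac{d\omega}{\theta+|\hat f|},\qquad Mf=\kappa\,\eps\,\big(\log I(f)\big)\,f .
\]
Jensen's inequality gives $I\ge\frac12$, and clearly $I\le1/\theta$. Thus $|\eps\log I|\le1$. If $0<\|f\|\le\|f'\|$, then
\[
\eps\,|\log I(f)-\log I(f')|\le2\eps\theta^{-2}\|\hat f-\hat f'\|\le4\|f-f'\|/\|f'\|.
\]
So $M$ is $5\kappa$-Lipschitz.

Let $\phi\in\U$. The singular values of $d\phi$ lie between $e^{-|\phi|}$ and $e^{|\phi|}$. Hence $|\widehat{L_\phi f}|$ is within a factor $e^{C|\phi|}$ of $|\hat f|\circ\phi$. A change of variables gives $|\log I(L_\phi f)-\log I(f)|\le C|\phi|$, and therefore $\|[M,L_\phi]f\|\le C\kappa\eps|\phi|\|f\|$. Choose $\kappa\le\min(1/5,1/C)$.

Finally, let $V$ be a measurable field with $|V|=1$ and let $\omega(A)=\frac12$. Then
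\[
\frac{I(1_AV)}{I(V)}\ge\frac{1+\theta}{2\theta}\ge\eps^{-1/4}.
\]
Applying \eqref{witness} to $V$ and $1_AV$ gives $\Delta(M)\ge c\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{smooth}(1)]
Fix a smooth field $f\ne0$, compactly supported in a cube, with $|f|\le1$. Fix a smooth periodic $\sigma:\R\to[-1,1]$ of mean zero that equals $1$ on a quarter of its period. Let $f'=\sigma(4^Rx_1)f$, where $R=\lfloor\log_4(cN)\rfloor$. For $c$ small and $N$ large, both fields are $N$-Lipschitz. They agree on $A=\{\sigma(4^Rx_1)=1\}$, and $\|1_Af\|$ stays bounded below as $N\to\infty$.

We have $\|P_jf-f\|_\infty\le C2^{-j}$, and an integration by parts in $x_1$ gives $\|P_jf'\|_\infty\le C2^j4^{-R}$. Thus $\Sigma_Rf\to f$ and $\Sigma_Rf'\to0$ uniformly. By \eqref{witness}, $\Delta_N(\Sigma_R)\ge c$ for large $N$. Lemma~\ref{multiscale} with $q=\max(p,2)$ shows that $M=\Sigma_R/C$ has the required properties.
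\end{proof}

\begin{proof}[Proof of Theorem~\ref{smooth}(2)]
Define $\rho$ and $E$ as in the proof of Theorem~\ref{scalar}, so that \eqref{const} holds. All fields below are bounded by $1$. We use finitely many fixed flow maps of smooth vector fields. Each is a power of an element of $\V$, so its commutator with $E$ is at most $C\eps$ on these fields. It suffices to bound $\|1_QEf\|$ for each cube $Q$ of a finite cover. Let $Q^+$ be a slightly larger concentric cube.

\textbf{Step 1: if $f=f'$ on $Q^+$, then $\|1_Q(Ef-Ef')\|\le C\eta$.}
Cover $\M\setminus Q^+$ by finitely many coordinate balls $B$ whose doubles $2B$ avoid $Q$. Changing $f$ into $f'$ one ball at a time, we may assume that $f=f'$ outside $B$. Let $\psi$ be a flow map supported in $2B$ that contracts $B$ by the homothety of ratio $\frac12$. Since $1_Q\psi_*u=1_Qu$ for all $u$,
\[
\|1_Q(Ef-Ef')\|\le Cn\eps+2\|\psi_*^n(f-f')\|\le Cn\eps+C2^{-nd/p}.
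\]
Take $n=\lceil p\log_2(1/\eps)\rceil$.

\textbf{Step 2: zooming in.}
For each vertex $i$ of $Q$, take a flow map $\phi_i$ that agrees on $Q^+$ with the homothety of ratio $\frac12$ centered at $i$. The cubes $\phi_i(Q)$ tile $Q$, so
\[
\|1_Qu\|^p=2^{-d}\sum_i\|1_Q(u\circ\phi_i)\|^p .
\]
Let $f$ be $N$-Lipschitz. Let $m_n^p$ be the average of $\|1_QE(f\circ\phi_{i_1}\circ\dots\circ\phi_{i_n})\|^p$ over all words of length $n$. The identity above and Minkowski's inequality give $m_n\le m_{n+1}+C\eps$.

On $Q^+$, each composed field is within $CN2^{-n}$ of a constant in $[-1,1]$. By Step 1, we may replace it by this constant outside $Q^+$ at a cost $C\eta$. Then \eqref{const} gives $m_n\le C\eta+CN2^{-n}$. With $n=\lceil\log_2(N/\eps)\rceil$, we obtain $\|1_QEf\|=m_0\le C\eps\log(N/\eps)$.
\end{proof}

\section{Remarks and conclusion}

The classification of \cite{smbo} is stable under deformations that are small in $C^1$, and its modulus of stability has order exactly $\eps\log(1/\eps)$. For smoother deformations, an operator can lower its commutator by spreading its pooling over many scales. On scalar fields, no other design does better by more than a constant factor. Two questions remain open.

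\paragraph{Vector fields at finite resolution}
We proved that the rate $1/\log N$ is optimal only for scalar fields. The contractions used in Theorem~\ref{smooth}(2) do not keep vector fields bounded, so that case needs another argument.

\paragraph{Dependence on the manifold}
Our constants come from finite covers of $\M$. We do not know their optimal dependence on the dimension, and we have not treated non-compact manifolds.

\appendix
\section{Technical Lemmata}

\subsection{Almost invariant functions (common to the scalar and vector case)}

\begin{proof}[Proof of Lemma~\ref{poincare}]
(1) Let $s$ be the maximum on the right. If two cubes $Q,Q'$ of the cover meet, integrating over their intersection gives $|u_Q-u_{Q'}|\le Cs$. Since $\M$ is connected, this extends to all pairs. So $u$ is within $Cs$ of a constant, and hence within $2Cs$ of its mean.

(2) Let $s$ be the supremum on the right. Near any point, take a cutoff $\beta$ supported in a chart and equal to $1$ around the point. Choose a cube $Q\subset\{\beta=1\}$ around the point, so small that $x\mapsto x+\beta(x)z$ lies in $\V$ for all $z\in Q-Q$. Then
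\[
\int_Q\int_Q|u(y)-u(x)|^p\,dx\,dy\le\int_{Q-Q}\int_Q|u(x+z)-u(x)|^p\,dx\,dz\le Cs^p.
\]
By Jensen's inequality, $\|1_Q(u-u_Q)\|\le Cs$. Apply (1) to a finite cover by such cubes.
\end{proof}

\subsection{Progress towards a constant (scalar case)}

\begin{proof}[Proof of Lemma~\ref{progress}]
We apply Lemma~\ref{key} to a union $A$ of level sets of $f$, chosen below. Let $b_j$ be the integral of $h$ over the $j$-th level set. Then $|b_j|\le a_j/2$, and the level sets of $f\circ\phi_\pm$ have measures $a_j\pm b_j$. We have
\[
(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2\quad(|x|<1),\qquad D(f\circ\phi_\pm)\le D(f)\mp2\langle a,b\rangle .
\]
Use the first inequality with $x=b_j/a_j$ for the entropy, and the second for the other term of $\Psi$. This gives
\begin{equation}\label{drift}
\Psi(f)-\frac12\sum_\pm\Psi(f\circ\phi_\pm)\ \ge\ \frac12\sum_j\frac{b_j^2}{a_j}+\frac{2\langle a,b\rangle^2}{(\delta+D(f))^2}.
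\end{equation}
Let $\kappa=\min(1/4,c_0/2)$.

\textbf{Case 1: $a_j\le1-\kappa$ for all $j$.}
We can choose $A$ with $\kappa\le\omega(A)\le1-\kappa$. Indeed, take one level set of measure at least $\kappa$ if there is one, and otherwise add level sets until the measure first reaches $\kappa$. By Cauchy--Schwarz,
\[
\sum_j\frac{b_j^2}{a_j}\ge\Big(\sum_j|b_j|\Big)^2\ge\Big(\int_Ah\Big)^2\ge(c_0\kappa/2)^2 .
\]

\textbf{Case 2: $a_0=1-s$ for some level set, with $s<\kappa$.}
Let $A$ be this level set. Then $b_0\ge c_0s(1-s)$, so
\[
\langle a,b\rangle\ge c_0s(1-s)^2-s^2/2\ge c_0s/4 .
\]
Moreover, $0<\delta+D(f)\le2D(f)\le4s$. The last term of \eqref{drift} is therefore at least $c_0^2/128$.
\end{proof}

\subsection{Spatial localization and gauge transformations (vector case)}

Here $M$ is as in Theorem~\ref{vector}. Coordinates refer to a fixed finite cover by cubes. Up to a null set, $\M$ is a finite disjoint union of open subsets of these cubes. We first show that errors only add up, as long as they are measured where the deformation stays bounded.

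\begin{lemma}[Errors along a flow]\label{chain}
Let $(\Phi_t)_{0\le t\le T}$ be the flow of smooth vector fields $v_t$, piecewise smooth in $t$, with $\|v_t\|_{C^1}\le K$. Suppose that, for all $t$, we have $\|(\Phi_t)_*f\|_\infty\le Ks$, and $|d\Phi_t|,|(d\Phi_t)^{-1}|\le K$ on a measurable set $Z$. Then
\[
\big\|1_Z\big(L_{\Phi_T}M(\Phi_T)_*f-Mf\big)\big\|\le C_K(1+T)\,\eps s .
\]
\end{lemma}

\begin{proof}
By Gr\"onwall's inequality, there are times $0=t_0\le\dots\le t_n=T$ with $n\le C_K(1+T)$ and $\phi_k=\Phi_{t_{k+1}}\circ\Phi_{t_k}^{-1}\in\U$. Put $f_k=(\Phi_{t_k})_*f$ and $u_k=L_{\Phi_{t_k}}Mf_k$. Then
\[
u_{k+1}-u_k=L_{\Phi_{t_{k+1}}}[M,(\phi_k)_*]f_k .
\]
The commutator term has norm at most $K\eps s$. The operator $1_ZL_{\Phi_t}$ has norm at most $K^{1+d/p}$, by a change of variables. Summing over $k$ gives the claim.
\end{proof}

\paragraph{The model contraction}
Let $B$ be the unit ball of $\R^d$, and call $(1-\delta)B$ its \emph{core}. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac12,\infty)$. Let $r(t)$ solve $r'=-r(1-r)$ with $r(0)=1-\delta$, and set
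\[
v_t(x)=-(1-r(t))\,\chi\Big(\frac{|x|-r(t)}{1-r(t)}\Big)\,x .
\]
This field is smooth and compactly supported in $B$, and $|\nabla v_t|\le1+\|\chi'\|_\infty$. On the core, its flow is the homothety of ratio $r(t)/(1-\delta)$. The radius $r$ reaches $\frac12$ at time $T_0=\log\frac{1-\delta}{\delta}\le p\log\frac1\eps$, and reaches $\delta$ at time $2T_0$.

We transplant this flow by affine maps into disjoint ellipsoids of bounded eccentricity. The $C^1$ norm of the resulting field is bounded independently of their number and sizes.

\begin{proof}[Proof of Lemma~\ref{local}]
By the triangle inequality, we may assume $f'=1_Af$. By inner regularity and the continuity of $M$, we may assume that $A$ is compact. Vitali's covering theorem gives finitely many disjoint coordinate balls in $\M\setminus A$ that cover it up to measure $\delta$. Let $Y$ be the union of their cores and let $\tilde f=1_{A\cup Y}f$. The complement of $A\cup Y$ has measure at most $(d+1)\delta$, so $\|f-\tilde f\|\le C\eps s$.

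Run the model contraction in every ball up to time $T=2T_0$. The flow is the identity near $A$ and a contracting homothety on each core. Lemma~\ref{chain} thus applies to $\tilde f$ with $Z=A$, and gives
\[
\|1_A(M(\Phi_T)_*\tilde f-M\tilde f)\|\le C\eta s .
\]
Since $\omega(\Phi_T(Y))\le\delta$, we also have $\|(\Phi_T)_*\tilde f-1_Af\|\le C\eps s$. The lemma follows because $M$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{gauge}]
Let $s=\|f\|_\infty$.

\textbf{Step 1: reduction to conjugates of rotations.}
In coordinates, $G$ takes values in a fixed compact subset of $SL_d(\R)$. It is an almost everywhere limit of step functions with values in the same set, and both sides of the inequality pass to the limit. So we may assume that $G$ is a constant matrix on each of finitely many disjoint open sets $O_i$, whose union has full measure.

By the singular value decomposition, each of these matrices is a product of two rotations and $d-1$ matrices $\mathrm{diag}(\sigma,1/\sigma)$ acting in coordinate planes, with $\sigma^{\pm1}\le C$. If $J$ is the quarter turn of such a plane and $P=\mathrm{diag}(\sigma,1)$, then
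\[
\mathrm{diag}(\sigma,1/\sigma)=(PJP^{-1})J^{-1}.
\]
Estimates for two bounded factors give the estimate for their product, because
\[
\|M(G_1G_2f)-G_1G_2Mf\|\le\|M(G_1G_2f)-G_1M(G_2f)\|+C\|M(G_2f)-G_2Mf\|.
\]
It thus suffices to treat $G=P_ie^{\Omega_i}P_i^{-1}$ on $O_i$, where $\Omega_i$ is skew-symmetric, $|\Omega_i|\le\pi$ and $|P_i^{\pm1}|\le C$.

\textbf{Step 2: rotating the cores.}
For $n\ge1$, Vitali's theorem gives finitely many disjoint ellipsoids $x+\ell P_iB\subset O_i$, of diameter at most $1/n$, that cover $\M$ up to measure $1/n$. Let $Y_n$ be the union of their cores. In each ellipsoid, transplant the following three flows in succession: the model contraction up to time $T_0$; the flow of $\chi(2|x|-1)\Omega_ix$ for unit time; and the first flow run backwards.

On the cores, the differential of this flow and its inverse are bounded by $C$ at all times. The final map $\Phi^{(n)}$ sends each core onto itself, by an affine map with linear part $G$. Hence the operators $H_nu=\Phi^{(n)}_*(1_{Y_n}u)$ are uniformly bounded on $L^p_\omega$. Use Lemma~\ref{chain} for the field $1_{Y_n}f$ with $Z=Y_n$, and then apply $H_n$. We get
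\begin{equation}\label{cores}
\|1_{Y_n}M(H_nf)-H_nM(1_{Y_n}f)\|\le C\eta s .
\end{equation}

\textbf{Step 3: letting $n\to\infty$.}
For every vector field $u\in L^p_\omega$ and every function $z\in L^1_\omega$,
\[
\|H_nu-1_{Y_n}Gu\|\to0,\qquad\int_{Y_n}z\,d\omega\to(1-\delta)^d\int z\,d\omega .
\]
For continuous $u$ and $z$, this follows from uniform continuity, since the diameters tend to zero. The general case follows by density.

We have $\omega(\M\setminus Y_n)\le d\delta+1/n$. So $H_nf$ and $1_{Y_n}f$ are within $C\eps s+o(1)$ of $Gf$ and $f$ respectively. Then \eqref{cores} and the first limit, with $u=Mf$, give
\[
\|1_{Y_n}(M(Gf)-G\,Mf)\|\le C\eta s+o(1).
\]
The second limit, with $z=|M(Gf)-G\,Mf|^p$, removes $1_{Y_n}$ at the cost of a factor $(1-\delta)^{-d/p}\le2^{d/p}$.
\end{proof}

\subsection{Averaging over scales (common to the scalar and vector case)}

\begin{proof}[Proof of Lemma~\ref{multiscale}]
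Say that a kernel has \emph{scale} $2^{-j}$ if it is supported in $\{\dist(x,y)\le C2^{-j}\}$, is bounded by $C2^{jd}$, and is $\alpha$-H\"older in each variable with constant $C2^{j(d+\alpha)}$. In normal coordinates, one finds $Z_j(x)=z_0\,2^{-jd}(1+O(2^{-j}))$, with $z_0>0$ independent of $x$. Thus $k_j$ has scale $2^{-j}$, and $P_j^*1=1+O(2^{-j})$. Schur's test bounds the $P_j$, and hence $\Sigma_R$, uniformly on $L^p_\omega$.

\textbf{Step 1: scalar fields.}
Let $J$ be the Jacobian of $\phi$, which is bounded in $C^\alpha$. The operator $L_\phi P_jL_\phi^{-1}$ fixes $1$. Its kernel $k_j(\phi(x),\phi(y))J(y)$ has scale $2^{-j}$, and
\[
\int k_j(\phi(x),\phi(y))J(y)\,d\omega(x)=\int k_j(\phi(x),\phi(y))J(x)\,d\omega(x)+O(2^{-\alpha j})=1+O(2^{-\alpha j}).
\]
So $T_j=P_j-L_\phi P_jL_\phi^{-1}$ has a kernel $t_j$ of scale $2^{-j}$, and $|T_j1|+|T_j^*1|\le C2^{-\alpha j}$. For $i\le j$, the kernel of $T_iT_j^*$ is
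\[
\int\big(t_i(x,z)-t_i(x,y)\big)t_j(y,z)\,d\omega(z)+t_i(x,y)\,T_j1(y).
\]
It is bounded by $C2^{id}2^{-\alpha(j-i)}$ and supported in $\{\dist(x,y)\le C2^{-i}\}$. The same argument applies to $T_i^*T_j$. Schur's test then gives, for all $i,j$,
\[
\|T_iT_j^*\|_{L^2\to L^2}+\|T_i^*T_j\|_{L^2\to L^2}\le C2^{-\alpha|i-j|}.
\]
By the Cotlar--Stein lemma \cite[Ch.~VII]{stein}, $T=\sum_{j\le R}T_j$ is bounded on $L^2$ uniformly in $R$.

Summing geometric series, the kernel $K$ of $T$ satisfies
\[
|K(x,y)|\le\frac{C}{\dist(x,y)^{d}},\qquad |K(x,y)-K(x,y')|\le\frac{C\dist(y,y')^\alpha}{\dist(x,y)^{d+\alpha}}
\]
whenever $\dist(y,y')\le\frac12\dist(x,y)$, and so does its transpose. The Calder\'on--Zygmund theorem \cite[Ch.~I]{stein} bounds $T$ on $L^q$ for $1<q<\infty$, uniformly in $R$. Finally, $[\Sigma_R,L_\phi]=\frac1R\,TL_\phi$.

\textbf{Step 2: vector fields.}
Write $L_\phi f=A\,(f\circ\phi)$, where $A(x)=d\phi(x)^{-1}\Pi(\phi(x))$ is an $m\times m$ matrix field bounded in $C^\alpha$. By Schur's test, the commutator of $P_j$ with multiplication by $A$ has norm at most $C2^{-\alpha j}$. Let $\Sigma$ denote $\frac1R\sum_{j\le R}P_j$ acting on each coordinate. Using Step 1, we have in $L^q$
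\[
\Sigma_RL_\phi f=\Pi\,\Sigma\big(A\,(f\circ\phi)\big)=\Pi A\,\big((\Sigma f)\circ\phi\big)+O(\|f\|_q/R).
\]
Since $\Pi A=A=A\,(\Pi\circ\phi)$, the main term equals $L_\phi\Sigma_Rf$.
\end{proof}

\end{document}
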